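# A short proof of the limit theorems for the BHEP test on incomplete data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof of the limiting null distribution of the Gaigall–Wübbolding test for multivariate normality on incomplete data is given under the original assumptions. The sample is sorted by missingness pattern, which leads to an exact identity for the effect of parameter estimation. No Taylor remainder has to be estimated. The almost sure limit of the test statistic follows from the same decomposition. Three terms in the original formula for the limiting covariance are corrected, and an example shows that the formula is false as printed.

## 1 Introduction

Missing entries are common in multivariate samples, and tests of normality designed for complete vectors do not apply to such samples directly. For complete data, Baringhaus and Henze (1988) compare the empirical characteristic function with the normal one in a weighted $L^2$-distance. They obtain the null limit of this BHEP statistic from the theory of degenerate $V$-statistics with estimated parameters of de Wet and Randles (1987). Henze and Wagner (1997) use a Gaussian process approach, and Henze and Jiménez-Gamero (2021) treat Hilbert space valued data; see Ebner and Henze (2020) for a survey. For incomplete data, Aleksić and Milošević (2024) derive the limit of the complete-case statistic, again from the theorem of de Wet and Randles. Gaigall and Wübbolding (2026a), cited as GW below, propose a statistic that uses all observed entries. Their main result is its limiting null distribution (GW, Theorem 3), which is accompanied by an almost sure limit (GW, Theorem 2). The sequel Gaigall and Wübbolding (2026b) places the test in a wider framework without proving limit theorems, and we know of no proofs other than those in GW.

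For the null limit, GW expand every summand of the empirical characteristic function, and also the fitted characteristic function, to second order. This produces three families of random intermediate points and a remainder that must be shown to vanish in a Hilbert space norm. Their almost sure limit requires a further expansion and an equicontinuity argument on a countable dense set. The present proof needs none of these steps. Among observations with the same missingness pattern, empirical centering multiplies all summands by one common factor of modulus one. The estimators therefore enter only through a fixed number of scalar factors, and their effect equals *exactly* the estimation error times a coefficient vector bounded by a multiple of $1+|t|^2$. It remains to find the limit of this vector at a fixed argument $t$. The only tools are the strong law of large numbers, the multivariate central limit theorem, Fubini's theorem, dominated convergence and the basic rules of weak convergence. No result of GW is used.

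The individual devices are classical. The real form "cosine plus sine" is taken from Baringhaus and Henze (1988). Aleksić and Milošević (2024) separate the mean by addition theorems and condition on the pattern in order to compute an expectation under mean imputation; we do the corresponding thing in the sample itself. Writing an increment as a continuous slope times the increment of the argument is Carathéodory's form of differentiability, see Kuhn (1991).

Sections 2 and 3 recall the setting and the assumptions. Section 4 writes the test statistic in terms of a single function on $\mathbb R^d$. Section 5 states the two limit theorems and explains the correction of the covariance formula. The proofs are collected in Appendix A.

## 2 Testing problem and incomplete data setting

Let $X$ be a random vector in $\mathbb R^d$, and let $I$ be a random vector in $\{0,1\}^d$ whose ones mark the observed components of $X$. Put $p(a)=P(I=a)$. Sums over $a$ always run over the patterns $a\in\{0,1\}^d$. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm, and $\odot$ for the componentwise product. The null hypothesis $H_0$ states that $X$ has a nondegenerate normal distribution, and $H_1$ is its negation. The assumptions are numbered as in GW.

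**Assumption 1.** $\mathrm E|X|^2<\infty$, and $\Sigma=\operatorname{Cov}(X)$ is positive definite.

**Assumption 2.** $X$ and $I$ are independent, and $p(\mathbf 1_d)>0$ for $\mathbf 1_d=(1,\dots,1)^\top$.

The data are independent copies $U_k=(I_k,I_k\odot X_k)$, $k=1,\dots,n$, of $U=(I,I\odot X)$. With $\mu=\mathrm E(X)$, we abbreviate
$$
Y=I\odot(X-\mu),\qquad Y_k=I_k\odot(X_k-\mu),\qquad t_a=a\odot t\quad(t\in\mathbb R^d).
$$

## 3 Parameter estimation

Let $\widehat\mu_n$, $\widehat\Sigma_n$ and $\widehat p_n$ be measurable functions of the data. Here $\widehat\mu_n\in\mathbb R^d$, the matrix $\widehat\Sigma_n$ is symmetric positive semidefinite and may be singular, and $\widehat p_n$ is a probability mass function on $\{0,1\}^d$. We regard
$$
\vartheta=(\mu,\Sigma,p),\qquad \widehat\vartheta_n=(\widehat\mu_n,\widehat\Sigma_n,\widehat p_n)
$$
as vectors in $\mathbb R^r$, where $r=d+d^2+2^d$. Limits refer to $n\to\infty$ unless stated otherwise.

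**Assumption 3.** $\widehat\vartheta_n\to\vartheta$ almost surely.

**Assumption 4.** There is a measurable $\mathbb R^r$-valued map $l=(l_\mu,l_\Sigma,(l_{p(a)})_a)$ with $\mathrm E\,l(U)=0$, $\mathrm E|l(U)|^2<\infty$ and
$$
\sqrt n(\widehat\vartheta_n-\vartheta)=\frac1{\sqrt n}\sum_{k=1}^n l(U_k)+o_P(1).
$$

GW give $[0,1]$ as the range of $l_{p(a)}$, which would force this centered variable to vanish. We allow all real values. As in GW, the limit theorems concern arbitrary estimators with these properties.

## 4 Test statistic

Put $g_a(t)=\exp(-\frac12\langle\Sigma t_a,t_a\rangle)$ and $\widehat g_{n,a}(t)=\exp(-\frac12\langle\widehat\Sigma_n t_a,t_a\rangle)$. Consider the four characteristic functions
$$
\begin{aligned}
\varphi(t)&=\mathrm E\,e^{i\langle t,Y\rangle}, &
\widehat\varphi_n(t)&=\frac1n\sum_{k=1}^n e^{i\langle t,I_k\odot(X_k-\widehat\mu_n)\rangle},\\
\phi(t)&=\sum_a p(a)g_a(t), &
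\widehat\phi_n(t)&=\sum_a\widehat p_n(a)\widehat g_{n,a}(t).
\end{aligned}
$$
The function $\phi$ belongs to $I\odot Z$, where $Z\sim\mathcal N_d(0,\Sigma)$ is independent of $I$. In particular, $\varphi=\phi$ under $H_0$.

Let $\Pi$ be the set of projections $\pi:\mathbb R^d\to\mathbb R^{d_\pi}$ onto nonempty sets of coordinates. A subscript $\pi$ on one of the four functions denotes the characteristic function of the corresponding marginal distribution. Fix weights $w_\pi\ge0$ with sum one and $w_{\mathrm{id}}>0$, and let $\Phi_m$ be the standard normal distribution on $\mathbb R^m$. The statistic of GW is
$$
T_n=n\sum_{\pi\in\Pi}w_\pi\int|\widehat\varphi_{n,\pi}-\widehat\phi_{n,\pi}|^2\,\mathrm d\Phi_{d_\pi}.
$$

The projections need no separate treatment, because a marginal characteristic function at $t\in\mathbb R^{d_\pi}$ is the full one at $\pi^\top t$. Let $\nu$ be the sum over $\pi\in\Pi$ of the images of $\Phi_{d_\pi}$ under $\pi^\top$. This is a finite measure on $\mathbb R^d$ with finite moments of all orders. Write $\|\cdot\|$ for the norm of $L^2(\nu)$, also for complex or vector-valued functions, and set
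$$
Q(f)=\sum_{\pi\in\Pi}w_\pi\int|f(\pi^\top t)|^2\,\Phi_{d_\pi}(\mathrm dt).
$$
Since $\sqrt Q$ is a seminorm bounded by $\|\cdot\|$, the map $Q$ is continuous on $L^2(\nu)$. With
$$
\Delta_n=\widehat\varphi_n-\widehat\phi_n,\qquad V_n=\sqrt n\,(\operatorname{Re}\Delta_n+\operatorname{Im}\Delta_n),
$$
we have
$$
T_n=nQ(\Delta_n)=Q(V_n).\tag{4.1}
$$
The second equality holds because $\operatorname{Re}\Delta_n\cdot\operatorname{Im}\Delta_n$ is an odd function.

## 5 Asymptotic results

The first result is Theorem 2 of GW.

**Theorem 1.** *Under Assumptions 1–3,*
$$
\frac1nT_n\overset{a.s.}{\longrightarrow}\kappa=\sum_{\pi\in\Pi}w_\pi\int|\varphi_\pi-\phi_\pi|^2\,\mathrm d\Phi_{d_\pi}<\infty .
$$
*The limit is zero under $H_0$ and positive under $H_1$.*

For the main result, define for $t\in\mathbb R^d$
$$
\begin{aligned}
\Psi(U,t)={}&\cos\langle t,Y\rangle+\sin\langle t,Y\rangle-\phi(t)-\sum_a p(a)g_a(t)\langle t_a,l_\mu(U)\rangle\\
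&+\frac12\sum_a p(a)g_a(t)\langle l_\Sigma(U)t_a,t_a\rangle-\sum_a g_a(t)\,l_{p(a)}(U).
\end{aligned}\tag{5.1}
$$
As in GW, let $H=L^2(\bigotimes_{\pi\in\Pi}\Phi_{d_\pi})^\Pi$. A function on $\mathbb R^{d_\pi}$ is viewed as a function of the $\pi$-th coordinate of the product space.

**Theorem 2.** *Under $H_0$ and Assumptions 1–4,*
$$
T_n\overset{d}{\longrightarrow}T=\int\sum_{\pi\in\Pi}w_\pi V_\pi^2\,\mathrm d\bigotimes_{\pi\in\Pi}\Phi_{d_\pi},
$$
*where $(V_\pi;\pi\in\Pi)$ is a centered Gaussian process with values in $H$ and*
$$
\operatorname{Cov}(V_\pi(t),V_\tau(s))=\mathrm E\big(\Psi(U,\pi^\top t)\,\Psi(U,\tau^\top s)\big)
$$
*for all $\pi,\tau\in\Pi$, $t\in\mathbb R^{d_\pi}$ and $s\in\mathbb R^{d_\tau}$. Moreover, $(V_n\circ\pi^\top;\pi\in\Pi)$ converges in distribution in $H$ to this process.*

This is Theorem 3 of GW, with their function $\Psi(I,I\odot X,t,\pi)$ corrected to $\Psi(U,\pi^\top t)$. In their notation, the sine inside the expectation in the $l_\mu$-term becomes minus the cosine, and the terms with $l_\Sigma$ and $l_{p(a)}$ change sign. The discrepancy arises because their proof interchanges the expectations of sine and cosine, and expands with the increments $\Sigma-\widehat\Sigma_n$ and $p-\widehat p_n$ in place of their negatives. Their bootstrap algorithm does not use $\Psi$ and is unaffected. The next example shows that the correction changes the law of $T$, so it cannot be avoided.

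**Example 1.** Take complete data with $X\sim\mathcal N_d(0,\mathbf I_d)$, the weight $w_{\mathrm{id}}=1$, the sample mean, the sample covariance matrix and $\widehat p_n=p$. Then $l_\mu(U)=X$, $l_\Sigma(U)=XX^\top-\mathbf I_d$ and $l_{p(a)}=0$. Write $u=\langle t,X\rangle$, $\varrho=|t|^2$ and $g=e^{-\varrho/2}$. Formula (5.1) and the formula printed in GW give, respectively,
$$
\Psi=\cos u+\sin u-g\Big(1+u-\frac{u^2-\varrho}2\Big),\qquad
\widetilde\Psi=\Psi+gu-g(u^2-\varrho).
$$
We have $\mathrm E(u\sin u)=\varrho g$, $\mathrm E((u^2-\varrho)\cos u)=-\varrho^2g$ and $\mathrm E(u^2-\varrho)^2=2\varrho^2$. Hence $\Psi$, $1$, $u$ and $u^2-\varrho$ are pairwise orthogonal, and
$$
\mathrm E\Psi^2=1-e^{-\varrho}\Big(1+\varrho+\frac{\varrho^2}2\Big),\qquad
\mathrm E\widetilde\Psi^2=\mathrm E\Psi^2+e^{-\varrho}(\varrho+2\varrho^2).
$$
The first expression is the diagonal of the classical BHEP kernel of Henze and Wagner (1997). Since $\mathrm E\,T=\int\mathrm E\Psi^2\,\mathrm d\Phi_d<\infty$, the printed formula describes a distribution with a strictly larger mean than the true limit.

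## Appendix A. Proofs

We begin with two standard facts that do not involve the test statistic. The second is the central limit theorem in $L^2(\nu)$, which GW quote from Laha and Rohatgi (1979). Its usual proof by truncation is included for completeness and may be skipped.

**Lemma 1.** *Let $F_n(t)$, $t\in\mathbb R^d$, be jointly measurable random functions with $|F_n(t)|\le C(1+|t|^2)$ for a constant $C$. Let $F$ be a nonrandom measurable function such that $F_n(t)\to F(t)$ almost surely for each fixed $t$. Then $\|F_n-F\|\to0$ almost surely.*

*Proof of Lemma 1.* By Fubini's theorem, almost surely $F_n(t)\to F(t)$ for $\nu$-almost all $t$. Apply dominated convergence to $|F_n-F|^2\le4C^2(1+|t|^2)^2$. ∎

**Lemma 2.** *Let $\psi$ be real-valued and measurable. Suppose that $\psi(U,t)$ is centered and square-integrable for each $t$, and that $\mathrm E\|\psi(U,\cdot)\|^2<\infty$. Then $S_n=n^{-1/2}\sum_{k=1}^n\psi(U_k,\cdot)$ converges in distribution in $L^2(\nu)$ to a centered Gaussian process $V$ with covariance function $\mathrm E(\psi(U,t)\psi(U,s))$.*

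*Proof of Lemma 2.* Let $(e_j)$ be an orthonormal basis of the centered square-integrable functions of $U$, and put $c_j(t)=\mathrm E(\psi(U,t)e_j(U))$. Let $N_1,N_2,\dots$ be independent standard normal variables. By Parseval's identity, $\sum_j\|c_j\|^2<\infty$, and $V=\sum_jc_jN_j$ has the stated covariance. The multivariate central limit theorem gives, for each $m$,
$$
\sum_{j\le m}c_j\,\frac1{\sqrt n}\sum_{k=1}^ne_j(U_k)\overset d\longrightarrow\sum_{j\le m}c_jN_j .
$$
The expected squared distances of the two sides from $S_n$ and $V$, respectively, both equal $\varepsilon_m^2=\sum_{j>m}\|c_j\|^2$. Thus $\limsup_n|\mathrm E\,G(S_n)-\mathrm E\,G(V)|\le2\varepsilon_m$ for every bounded $1$-Lipschitz function $G$. Let $m\to\infty$. ∎

Both theorems rest on one factorization. If $I_k=a$, then $\langle t,I_k\odot(X_k-\widehat\mu_n)\rangle=\langle t,Y_k\rangle-\langle t_a,\widehat\mu_n-\mu\rangle$. Sorting the sample by pattern therefore gives
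$$
\Delta_n(t)=\sum_a\Big(f_{n,a}(t)\,e^{-i\langle t_a,\widehat\mu_n-\mu\rangle}-\widehat p_n(a)\,\widehat g_{n,a}(t)\Big),\tag{A.1}
$$
where
$$
f_{n,a}(t)=\frac1n\sum_{k=1}^n\mathbf 1(I_k=a)\,e^{i\langle t,Y_k\rangle}.
$$
This average contains no estimator and satisfies $|f_{n,a}|\le1$. For fixed $t$, the strong law and Assumption 2 give
$$
f_{n,a}(t)\overset{a.s.}{\longrightarrow}\mathrm E\big(\mathbf 1(I=a)e^{i\langle t,Y\rangle}\big)=p(a)\,\mathrm E\,e^{i\langle t_a,X-\mu\rangle}.\tag{A.2}
$$
These limits sum to $\varphi(t)$, and under $H_0$ they equal $p(a)g_a(t)$. All random functions to which we apply the lemmas are continuous in $t$, hence jointly measurable.

*Proof of Theorem 1.* By (A.1), (A.2) and Assumption 3, $\Delta_n(t)\to\varphi(t)-\phi(t)$ almost surely for each $t$. Since $|\Delta_n|\le2$, Lemma 1 and (4.1) yield $T_n/n\to Q(\varphi-\phi)=\kappa\le4$ almost surely. Under $H_0$ we have $\varphi=\phi$, so $\kappa=0$.

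Conversely, let $\kappa=0$. As $w_{\mathrm{id}}>0$ and characteristic functions are continuous, $\varphi=\phi$ everywhere. So $I\odot(X-\mu)$ and $I\odot Z$ have the same law. Either vector can lie in $O=(\mathbb R\setminus\{0\})^d$ only if $I=\mathbf 1_d$. Hence
$$
p(\mathbf 1_d)\,P(X-\mu\in B)=p(\mathbf 1_d)\,P(Z\in B)\quad\text{for all Borel sets }B\subset O.
$$
Since $p(\mathbf 1_d)>0$ and $P(Z\in O)=1$, the vector $X-\mu$ has the law of $Z$. Thus $H_0$ holds. ∎

*Proof of Theorem 2.* For complex $z$ and $z'$,
$$
e^z-e^{z'}=(z-z')\,\gamma(z,z'),\qquad\text{where }\gamma(z,z')=\int_0^1e^{sz+(1-s)z'}\,\mathrm ds.
$$
The function $\gamma$ is continuous, $\gamma(z,z)=e^z$, and $|\gamma|\le1$ if both arguments have nonpositive real part. Subtract $\sum_a(f_{n,a}-p(a)g_a)$ from (A.1). The $a$-th summand of the difference is
$$
f_{n,a}(t)\big(e^{-i\langle t_a,\widehat\mu_n-\mu\rangle}-1\big)-\widehat p_n(a)\big(\widehat g_{n,a}(t)-g_a(t)\big)-\big(\widehat p_n(a)-p(a)\big)g_a(t).
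$$
Expressing the two differences of exponentials through $\gamma$, we obtain the exact identity
$$
\Delta_n(t)=\frac1n\sum_{k=1}^n\big(e^{i\langle t,Y_k\rangle}-\phi(t)\big)+J_n(t)^\top(\widehat\vartheta_n-\vartheta).\tag{A.3}
$$
Here $J_n(t)\in\mathbb C^r$ is the coefficient vector of the linear form
$$
(m,S,q)\mapsto\sum_a\Big(-i\langle t_a,m\rangle A_{n,a}(t)+\tfrac12\langle St_a,t_a\rangle B_{n,a}(t)-q(a)g_a(t)\Big)\tag{A.4}
$$
on $\mathbb R^r$, with
$$
\begin{aligned}
A_{n,a}(t)&=f_{n,a}(t)\,\gamma\big(-i\langle t_a,\widehat\mu_n-\mu\rangle,\,0\big),\\
B_{n,a}(t)&=\widehat p_n(a)\,\gamma\big(-\tfrac12\langle\widehat\Sigma_nt_a,t_a\rangle,\,-\tfrac12\langle\Sigma t_a,t_a\rangle\big).
\end{aligned}
$$

All arguments of $\gamma$ have nonpositive real part, since $\widehat\Sigma_n$ and $\Sigma$ are positive semidefinite. Hence $|A_{n,a}|\le1$ and $|B_{n,a}|\le1$, and so $|J_n(t)|\le C(1+|t|^2)$ with $C$ depending only on $d$. For fixed $t$, both $A_{n,a}(t)$ and $B_{n,a}(t)$ tend to $p(a)g_a(t)$ almost surely, by (A.2), $H_0$ and Assumption 3. Let $J(t)$ be the coefficient vector of (A.4) with both replaced by this limit. Lemma 1 gives $\|J_n-J\|\to0$ almost surely.

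Put $h_n=\sqrt n(\widehat\vartheta_n-\vartheta)$ and $L_n=n^{-1/2}\sum_{k=1}^nl(U_k)$. By Assumption 4, $h_n-L_n=o_P(1)$ and $\mathrm E|L_n|^2=\mathrm E|l(U)|^2<\infty$, so $h_n=O_P(1)$. Therefore
$$
\|J_n^\top h_n-J^\top L_n\|\le\|J_n-J\|\,|h_n|+\|J\|\,|h_n-L_n|=o_P(1),
$$
and (A.3) becomes, in $L^2(\nu)$,
$$
\sqrt n\,\Delta_n=\frac1{\sqrt n}\sum_{k=1}^n\xi(U_k,\cdot)+o_P(1),\qquad
\xi(U,t)=e^{i\langle t,Y\rangle}-\phi(t)+J(t)^\top l(U).
$$
Under $H_0$ the variable $\xi(U,t)$ is centered, and $|\xi(U,t)|\le2+C(1+|t|^2)|l(U)|$. Comparing (A.4) with (5.1) shows that $\operatorname{Re}\xi+\operatorname{Im}\xi=\Psi$. So Lemma 2 applies to $\Psi$, and Slutsky's theorem gives $V_n\overset d\to V$ in $L^2(\nu)$. The limit $V$ is centered Gaussian with covariance function $\mathrm E(\Psi(U,t)\Psi(U,s))$.

Finally, set $V_\pi=V\circ\pi^\top$. By the definition of $\nu$, the map $f\mapsto(f\circ\pi^\top;\pi\in\Pi)$ is a linear isometry from $L^2(\nu)$ into $H$, which gives the assertions on the processes. By (4.1) and the continuity of $Q$, we conclude that $T_n=Q(V_n)\overset d\to Q(V)=T$. ∎
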